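# What Ensembles Cannot Wash Away: The Exact Limits of Multi-Model Watermark Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of $N$ watermarked language models can weaken every watermark by averaging their next-token distributions. Wu et al. (2026), who developed this attack as WASH, concluded that reliable detection requires coordinated keys. We determine how much of a watermark survives the *best possible* ensemble. In a model where keys and next-token laws are drawn afresh at each context, we prove a single-letter formula for the optimal detection exponent. It holds for **every watermark, every joint law of the keys and every distortion budget**, against nonlinear, adaptive and computationally unbounded ensembles. The optimal attack is a multiplicative cascade on the prefix tree, and it can strictly beat every token-by-token rule. The formula also solves the zero-distortion game between independent providers and a user who is uncertain about their models: **Gumbel-max watermarking and linear averaging form an exact saddle point for every $N\ge2$**. The value is the bias of the plug-in entropy estimator from $N$ samples. Shared keys are therefore unnecessary for detection, but the choice of scheme matters: three providers suffice to hide a green-list watermark perfectly from each of them.

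## 1 Introduction

Watermarks allow the provider of a large language model (LLM) to recognise its own output (Aaronson, 2022; Kirchenbauer et al., 2023). Most guarantees concern a user of one model, although real users can consult several. Wu et al. (2026) showed that averaging $N$ independently watermarked distributions recovers their consensus, at a fixed context, up to $O(N^{-1/2})$ and a second-order bias. In their experiments, three to five models defeat standard detectors.

However, an analysis of one attack cannot decide whether watermarking survives a market of competing providers. Small traces accumulate along a text, and Li (2026) showed that key-blind mixing only dilutes them. A capable user need not mix blindly. The user can compare the providers' answers, infer their perturbations, reverse them, and search for continuations on which this works well. What is the best such attack, and which watermark best resists it?

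Our key observation is that the user chooses which contexts the text visits, as well as which token follows each one. A token-by-token rule assigns weights that sum to one at every context. With lookahead, the weights need only sum to one *on average* and have nonnegative average entropy. We prove that this is all the additional freedom an ensemble has, which reduces the search over attacks to a convex program at one context. Our contributions are as follows.

1. We determine the full trade-off between distortion and detection exponent for arbitrary ensembles (Theorem 2.5). Below the threshold, fixed detectors catch every ensemble with probability tending to one. Above it, one ensemble drives the power of every detector to zero.
2. We identify the optimal unbiased watermarks with independent keys at zero distortion, and prove that averaging is an optimal attack on them (Theorem 2.7). A finite-length bound covers arbitrary base models and constant distortion (Theorem 2.8).
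3. We show that averaging can be far from optimal elsewhere. A nonlinear rule erases green lists, and lookahead can remove an exponent that no token-by-token rule removes (Section 3).

## 2 Methodology

Fix a prompt and a finite vocabulary $\mathcal V$. A context is a string $x\in\mathcal V^*$, and a text is $Y\in\mathcal V^T$. Logarithms are natural, $H$ is Shannon entropy, and $\mathrm{kl}$ is binary relative entropy. We abbreviate $\mathbb E[G\mid D]$ to $G^D$. All spaces are standard Borel.

### 2.1 Problem Formulation

**Definition 2.1 (Providers and Consensus).** Each context carries a variable $\omega=(\theta,K)$, consisting of a model state $\theta$ and key material $K=(K_1,\dots,K_N)$. Provider $i$ returns a distribution $p_i$ that is a fixed function of $(\theta,K_i)$. The user observes a function $Z$ of $\omega$, which includes $p_1,\dots,p_N$ and any side knowledge of $\theta$. Set
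$$\bar p=\frac1N\sum_{i=1}^Np_i,\qquad p^*=\mathbb E[\bar p\mid\theta].$$
The *consensus law* $\mathbb P^*$ is the joint law of the model states and a text sampled from $p^*$ token by token.

A watermark is *unbiased* if $p_i^\theta$ equals the provider's base distribution $q_i$. For unbiased watermarks, $p^*$ is the average of the base models.

**Assumption 2.2 (Fresh Contexts).**

**(a) Fresh Keys:** The $K(x)$ are i.i.d. across contexts and independent of the model states. Dependence between providers is unrestricted.

**(b) Fresh Model States:** The $\theta(x)$ are i.i.d. across contexts.

Part (a) is the random-oracle idealisation of hashing the whole prefix. Part (b) describes the user's uncertainty about the models. Some uncertainty is necessary, since a user who knows $p^*$ can sample it without any provider. Section 2.4 allows an arbitrary known dependence on the context.

**Definition 2.3 (Ensembles and Distortion).** An *ensemble* specifies, for each $T$, a randomised map from the entire collection $(Z(x))_{x\in\mathcal V^*}$ to a text $Y$. It has *distortion at most $\varepsilon$* if, for every $\gamma>0$ and all events $\mathcal E_T$ determined by the model states and the text,
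$$\mathbb P^*(\mathcal E_T)\le e^{-(\varepsilon+\gamma)T}\ \text{ for all large }T\quad\Longrightarrow\quad\Pr(\mathcal E_T)\to0.$$

Thus an auditor who knows the models but holds no key cannot reject the text at an exponent above $\varepsilon$. Averaging produces exactly $\mathbb P^*$ and has distortion zero. So does every ensemble whose relative entropy from $\mathbb P^*$ is $o(T)$.

**Definition 2.4 (Detectors).** There are finitely many detectors. Detector $j$ sees the text and, at every context, $D_j=(M_j,K^{(j)})$. Here $M_j$ is a function of $\theta$, and $K^{(j)}$ is a subcollection of the keys. It has *level* $\alpha$ if, for every fixed text and all model states, it flags with probability at most $\alpha$ over the keys.

*Pooled* detection uses one detector with $D=(\theta,K)$. *Separate* detection uses $N$ detectors with $D_i=(\theta,K_i)$. *Key-only* detection uses $D_i=K_i$.

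### 2.2 Watermark Removal via Optimal Ensembles

A *weight* is a nonnegative vector $f=(f_v(Z))_{v\in\mathcal V}$ with $\mathbb E\sum_vf_v=1$. Its entropy, distortion and leakage to detector $j$ are
$$\mathcal H(f)=-\mathbb E\sum_vf_v\log f_v,\qquad
\Delta(f)=\mathbb E\sum_vf_v^\theta\log\frac{f_v^\theta}{p_v^*},\qquad
I_j(f)=\mathbb E\sum_vf_v^{D_j}\log\frac{f_v^{D_j}}{f_v^{M_j}}.$$
Define
$$\mathcal F_\varepsilon=\{f:\mathcal H(f)\ge0,\ \Delta(f)\le\varepsilon\},\qquad
\boxed{R(\varepsilon)=\min_{f\in\mathcal F_\varepsilon}\ \max_jI_j(f).}\tag{1}$$
The average $\bar p$ always belongs to $\mathcal F_0$.

**Theorem 2.5 (Exact Limit of Ensemble Attacks).** Under Assumption 2.2, let $\varepsilon\ge0$ and $r>0$.

**(a)** If $r<R(\varepsilon)$, there are detectors of level $e^{-rT}$ such that, for every ensemble of distortion at most $\varepsilon$, at least one flags with probability tending to one.

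**(b)** If $r>R(\varepsilon)$ and $\bar p$ is not almost surely a point mass, there is an ensemble of distortion at most $\varepsilon$ against which all detectors of level $e^{-rT}$ flag with probability tending to zero. Its lookahead can be any $B_T\to\infty$ with $B_T=o(T)$. In particular, $T^{1+o(1)}$ queries suffice.

*Proof Sketch.* Both directions concern the empirical law of the pairs $(\omega(Y_{<t}),Y_t)$.

*Bounding Every Ensemble.* Conditioning on the user's observations shows that this law is close to $f_v(Z)\,\mathbb P(d\omega)$ for some weight $f$. The expected number of texts with that empirical law is at most $e^{T\mathcal H(f)}$, so negative entropy is impossible. By compactness, finitely many scores expose either the distortion or the leakage of every remaining weight.

*Realising Every Weight.* Sample a block with probability proportional to the product of its weights. Positive entropy makes the normalising sums uniformly integrable, and a short initial stretch of averaging makes them converge to one. The block then has the desired empirical law. Appendix A gives the full proof. ∎

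For pooled detection at zero distortion, (1) becomes
$$R_{\rm pool}(0)=\mathbb E H(p^*)-\max\{\mathcal H(f):f\ge0,\ \mathbb E[f\mid\theta]=p^*\}.$$
The best attack is therefore the maximum-entropy nonnegative unbiased estimator of the consensus.

### 2.3 Optimal Watermarks without Coordination

We now let the providers choose their schemes. A *deterministic sampler* is an unbiased watermark for which $p_i$ is a point mass given the key. Examples are Gumbel-max and inverse-transform sampling (Aaronson, 2022; Kuditipudi et al., 2023).

**Assumption 2.6 (Independent Providers).** There are $N\ge2$ unbiased watermarks with independent keys, and $Z=(S,p_1,\dots,p_N)$ for some side knowledge $S=S(\theta)$. One of the following holds.

**(a) Common Model:** All $q_i$ equal $p^*$, which has a conditional density on the simplex given $S$.

**(b) Distinct Models:** The tuple $(q_1,\dots,q_N)$ has a conditional density on the product of simplices given $S$.

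The density may be arbitrarily concentrated, so the user may already hold an excellent approximation of the models.

Given $\theta$, draw independent tokens $X_i\sim q_i$, and let $\hat p=N^{-1}\sum_i\delta_{X_i}$. Define
$$C_N=\mathbb E\bigl[H(p^*)-H(\hat p)\bigr],\qquad
A_N=\max_i\mathbb E\,\mathrm{KL}\Bigl(p^*+\frac{\delta_{X_i}-q_i}{N}\,\Big\|\,p^*\Bigr).$$

**Theorem 2.7 (Exact Saddle Point).** Under Assumptions 2.2 and 2.6:

**(a)** For every choice of watermarks, averaging has pooled leakage at most $C_N$ and separate leakage at most $A_N$. The pooled bound is attained exactly when all providers use deterministic samplers.

**(b)** For deterministic samplers, no ensemble of distortion zero improves on averaging:
$$R_{\rm pool}(0)=C_N,\qquad R_{\rm sep}(0)=A_N.$$

**(c)** If all providers use Gumbel-max, averaging is also optimal at zero distortion against key-only detection, and the exponent is positive. With distinct models, every provider individually retains a positive exponent.

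**(d)** For a fixed law of a common model, as $N\to\infty$,
$$C_N\sim\frac{|\mathcal V|-1}{2N},\qquad A_N\sim\frac{|\mathcal V|-1}{2N^2}.$$

*Proof Sketch.* Part (a) is Jensen's inequality. Deterministic samplers reveal just $N$ samples per context, and the empirical distribution is the only symmetric unbiased estimator based on them. After symmetrisation, the feasible set in (1) therefore contains only $\bar p$. See Appendix B. ∎

This gives the exact benefit of coordination. For a common model, sharing one key and one deterministic sampler is the case $N=1$. Its exponent is $\mathbb EH(p^*)$, the largest possible. Independent keys with pooled detection lose exactly $\mathbb EH(\hat p)$ nats per token, which is at most $\log N$.

### 2.4 Finite Texts and Arbitrary Base Models

The scores in Theorem 2.5 come from compactness. For deterministic samplers they can be made explicit. Replace Assumption 2.2(b) by
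$$p^*(v\mid x)\propto\exp\bigl(b(x,v)+\sigma\xi(x,v)\bigr),\tag{2}$$
where $b$ is arbitrary, $\sigma>0$, and the $\xi(x,v)$ are independent standard Gaussians. Let $N\ge2$ providers run deterministic samplers for $p^*$ with independent keys. The ensemble sees $b$ and all their tokens $X_i(x)$.

For a cutoff $\tau\in(0,1]$, put
$$\kappa(u)=\frac1{(N-1)\max(u,\tau)},\qquad w(u)=\log(1+\kappa(u)),\qquad w_0=w(\tau).$$
With $u_t=p^*(Y_t\mid Y_{<t})$, provider $i$ computes
$$\Psi_i=\sum_{t=1}^T\Bigl[w(u_t)\mathbf 1\{X_i(Y_{<t})=Y_t\}-\log\bigl(1+u_t\kappa(u_t)\bigr)\Bigr].$$
For a fixed text and model, both $e^{\Psi_i}$ and $e^{\sum_i\Psi_i}$ have mean one. Thresholding either score at $\log(1/\alpha)$ thus has level $\alpha$. Writing $p_v=p^*(v\mid x)$, define the truncated version of $A_N$ at context $x$ by
$$a_\tau(x)=\mathbb E_\xi\sum_{v:p_v\ge\tau}p_v\,\mathrm{kl}\Bigl(p_v+\frac{1-p_v}N\,\Big\|\,p_v\Bigr).$$

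**Theorem 2.8 (Finite-Length Detection).** There is an absolute constant $c$ with the following property. For each $d>0$, there is an event $\mathcal E$, determined by the model and the text, with $\mathbb P^*(\mathcal E)\le e^{-d}$. For every ensemble and $\delta\in(0,1)$, with probability at least $1-\delta$, either $\mathcal E$ occurs or
$$\sum_i\Psi_i\ \ge\ N\sum_{t=1}^Ta_\tau(Y_{<t})-cw_0(1+\sigma^{-1})\sqrt{Td}-\sqrt{\frac{T\,[2w_0+w_0^2(1+\sigma^{-2})]}{\delta}}.\tag{3}$$

The proof is in Appendix C. To interpret (3), suppose that $\mathbb E_\xi\sum_{p_v\ge\tau}p_v(1-p_v)^2$ averages at least $\beta>0$ along the text. By Pinsker's inequality, the first term is at least $2\beta T/N$. Also $w_0\le2/(N\tau)$. Take
$$d=\varepsilon_0T,\qquad\varepsilon_0=\Bigl(\frac{\beta\tau\sigma}{4c(1+\sigma)}\Bigr)^2.$$
The right side of (3) is then at least $\beta T/N$ once $T\ge C(\beta,\tau,\sigma)N/\delta$.

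For fixed $\beta,\tau,\sigma,\delta$, pooled detection therefore needs $O(N\log(1/\alpha))$ tokens, and some provider succeeds alone after $O(N^2\log(1/\alpha))$ tokens. The tolerated distortion $\varepsilon_0$ depends on neither $N$ nor $|\mathcal V|$.

## 3 Case Studies

All results in this section are analytic.

### 3.1 Deterministic Samplers

For a common model concentrated near a fair binary choice, the exponents of Theorem 2.7 approach the following values, in nats per token.

| Distinct keys $N$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| Pooled, $C_N$ | 0.693 | 0.347 | 0.216 | 0.116 |
| Separate, $A_N$ | 0.693 | 0.131 | 0.057 | 0.020 |

At the ensemble sizes tested by Wu et al., between a sixth and a third of the pooled exponent survives every attack of distortion zero.

### 3.2 Green Lists

Let the providers return logits $\ell_i(v)=\ell(v)+\lambda g_i(v)$. Here $\theta=\ell$, $\lambda>0$, and the keys $g_i(v)$ are independent fair bits.

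**Proposition 3.1 (Three Providers Suffice).** For $N=3$, sample each token from the logits
$$\max_i\ell_i(v)+\min_i\ell_i(v)-\operatorname{median}_i\ell_i(v).$$
The text has exactly the consensus law. At every length, a level-$\alpha$ detector holding at most two keys has power at most $\alpha$. Moreover, for every $N\ge2$,
$$R_{\rm pool}(0)\le-|\mathcal V|\log(1-2^{1-N}).$$

*Proof.* Checking the four possible values of $g_1+g_2+g_3$ shows that the displayed logits equal $\ell+\lambda(g_1\oplus g_2\oplus g_3)$. Given the model and any two keys, this parity is a fresh green list. The text thus has the consensus law conditionally on those keys.

For the last claim, let $E$ be the event that no token has the same colour for all providers. It has probability $\rho=(1-2^{1-N})^{|\mathcal V|}$ and is independent of $\theta$. The user can recognise $E$, and on $E$ recovers $\ell=\min_i\ell_i$. Hence $f=p^*\mathbf 1_E/\rho$ is a weight with $\Delta(f)=0$. Its pooled leakage is $\log(1/\rho)$, and $\mathcal H(f)=\mathbb EH(p^*)-\log(1/\rho)$. If $\mathcal H(f)\ge0$, apply (1). Otherwise $R_{\rm pool}(0)\le\mathbb EH(p^*)<\log(1/\rho)$. ∎

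If only probabilities are returned, the user can align the three logit vectors by shifting each $\ell_i-\ell_1$ to have midrange zero. This succeeds whenever $g_i-g_1$ takes both values $\pm1$. The power bound increases by at most $4T(3/4)^{|\mathcal V|}$.

### 3.3 The Effect of Lookahead

**Proposition 3.2 (Lookahead Is Strictly Stronger).** Let $|\mathcal V|=3$, and let $p^*$ be uniform on a uniformly random pair of tokens. Two providers use Gumbel-max with independent keys, and $Z=(X_1,X_2)$. Then $R_{\rm sep}(0)=0$. In contrast, every token-by-token rule of distortion zero, meaning $f\in\mathcal F_0$ with $\sum_vf_v=1$ pointwise, has separate leakage at least $\mathrm{kl}(3/4\,\|\,1/2)$.

*Proof.* The weight $f=(\delta_{X_1}+\delta_{X_2})\mathbf 1\{X_1\ne X_2\}$ has entropy zero and satisfies $f^{(\theta,K_i)}=p^*$ for both $i$. This proves the first claim.

For a token-by-token rule, $f(a,a)$ must be supported on $\{a,b\}$ for both $b\ne a$, so it equals $\delta_a$. Unbiasedness then gives $f(a,b)+f(b,a)=\delta_a+\delta_b$. The symmetrisation of $f$ is therefore $\bar p$, whose separate leakage is $\mathrm{kl}(3/4\,\|\,1/2)$. Convexity finishes the proof. ∎

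The successful attack steers the text towards contexts where the providers disagree. The example also shows that the density condition in Assumption 2.6 cannot simply be dropped.

## 4 Related Works

**Ensembles and Watermark Removal.** Pang et al. (2024) used several keys to remove watermarks, and Wu et al. (2026) developed averaging across providers. The closest theoretical work is Li (2026). It proves sequence-level bounds, including quadratic dilution for green lists and linear dilution for Gumbel-max at high entropy. Those bounds hold up to constants, for mixtures that select a provider without inspecting the current answers. They allow general base models and key reuse, which Theorem 2.5 does not. Our results give exact exponents and optimise over all ensembles. Zhang et al. (2023) remove watermarks using quality and perturbation oracles, which our user lacks. Gaussian uncertainty as a basis for unremovability appears in Christ et al. (2024).

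**Fingerprinting.** On deterministic samplers, averaging is the interleaving attack on fingerprinting codes, and the unknown model plays the role of the secret biases of Tardos (2003). Moulin (2008) characterised joint and simple fingerprinting capacities, which correspond to our pooled and separate exponents. Huang and Moulin (2012) showed that interleaving is asymptotically optimal in the binary game. Boesten and Škorić (2011) obtained the constant $(|\mathcal V|-1)/2$ for larger alphabets. In those games the positions are fixed, and memoryless attacks suffice. Here the attacker chooses a path through a tree, and distributional fidelity replaces the marking assumption. These differences produce the entropy constraint in (1) and the exact optimality of averaging at finite $N$. Proposition 3.1 adapts the classical minority attack, and $\Psi_i$ truncates the interleaving log-likelihood score (see Laarhoven, 2015).

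**Mathematical Tools.** The cascade is that of Kahane and Peyrière (1976) and Biggins (1977), and we use the change of measure of Lyons (1997). Uniqueness of symmetric unbiased estimators goes back to Halmos (1946), and the asymptotic entropy bias to Miller (1955). Appendix C uses integration by parts in the manner of the fingerprinting lemma (Dwork et al., 2015).

## 5 Conclusion

Under fresh keys and model states, one convex program determines what any ensemble can remove. For independent providers, deterministic samplers are optimal at zero distortion, averaging is an optimal response, and the surviving exponent is positive for every $N$. This is consistent with the per-context theorem of Wu et al., but shows that it does not imply a need for shared keys.

Our results assume a common vocabulary and no access to the detectors. They do not cover keys reused through short hash windows, or users who learn the unknown part of the model at one context by querying others. The best watermark at positive distortion remains open.

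## Impact Statement

The attacks described here could help conceal generated text. They also identify a defence that requires no shared secret, and they show that robustness evaluations should include nonlinear ensembles and lookahead.

## A Proof of the Main Theorem

### A.1 Detection against Every Ensemble

For bounded $\varphi(\omega,v)$, write $\langle f,\varphi\rangle=\mathbb E\sum_vf_v\varphi(\omega,v)$. This is weakly continuous in $f\in L^1(Z)^{\mathcal V}$. Write $\omega_t=\omega(Y_{<t})$, and similarly $\theta_t$ and $Z_t$.

**Step 1: Variational formulas.** We use the Donsker–Varadhan formula
$$\mathrm{KL}(\mu\|\nu)=\sup_{\varphi\text{ bounded}}\{\mu(\varphi)-\log\nu(e^\varphi)\}.$$
Let $\mu(d\omega,v)=f_v\,\mathbb P(d\omega)$. Applying the formula to the $(\theta,v)$ marginal gives
$$\Delta(f)=\sup\Bigl\{\langle f,h\rangle:\ h(\theta,v)\text{ bounded},\ \mathbb E\sum_vp_v^*e^{h(\theta,v)}=1\Bigr\}.\tag{4}$$
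Next, $I_j(f)$ is the relative entropy of the $(M_j,K^{(j)},v)$ marginal of $\mu$ from the product of its $(M_j,v)$ marginal and the prior law of $K^{(j)}$. Given a bounded score $s$, replace it by $s-\log\mathbb E_Ke^s$, where $\mathbb E_K$ integrates only the key. By Jensen's inequality, this does not decrease the variational objective. Hence
$$I_j(f)=\sup\bigl\{\langle f,s\rangle:\ s(M_j,K^{(j)},v)\text{ bounded},\ \mathbb E_Ke^s\equiv1\bigr\}.\tag{5}$$
In particular, $\Delta$ and $I_j$ are convex and weakly lower semicontinuous.

For $\delta\ge0$, let $\mathcal C_\delta$ be the set of weights with $\mathcal H(f)\ge-\delta$. It is convex and uniformly integrable, and it is norm closed by Fatou's lemma. By the Dunford–Pettis theorem it is weakly compact. The minimum in (1) is therefore attained.

**Step 2: Every ensemble has an empirical weight.** Fix bounded $\varphi_1,\dots,\varphi_m$ and $\delta>0$. We claim that, with probability tending to one uniformly over ensembles, some $\hat f\in\mathcal C_\delta$ satisfies
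$$\Bigl|\frac1T\sum_t\varphi_a(\omega_t,Y_t)-\langle\hat f,\varphi_a\rangle\Bigr|\le\delta\qquad(a=1,\dots,m).\tag{6}$$

Put $\tilde\varphi_a(Z,v)=\mathbb E[\varphi_a(\omega,v)\mid Z]$. Condition on all observations and on the ensemble's randomness. The text is then fixed, and the $\omega_t$ are independent with laws $\mathbb P(\cdot\mid Z_t)$. By Hoeffding's inequality, replacing $\varphi_a$ by $\tilde\varphi_a$ changes each empirical average by at most $\delta/2$, except with exponentially small probability.

Partition the observation space into finitely many cells on which every $\tilde\varphi_a(\cdot,v)$ oscillates by at most $\delta/2$. Discard null cells, which almost surely occur at no context, and let $\pi_c$ be the probability of cell $c$. Let $\nu(c,v)$ be the empirical frequency of cell–token pairs along $Y$, and set $\hat f_v=\nu(c,v)/\pi_c$ on cell $c$. This is a weight satisfying (6).

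It remains to bound its entropy. For a fixed frequency table $\nu$, at most $e^{TH(\nu)}$ cell–token sequences have that table. Along any fixed text, the cells are independent. The expected number of texts with table $\nu$ is therefore at most
$$\exp\Bigl(TH(\nu)+T\sum_{c,v}\nu(c,v)\log\pi_c\Bigr)=e^{T\mathcal H(\hat f)}.$$
There are polynomially many tables. With probability tending to one, no text at all has $\mathcal H(\hat f)<-\delta$. This proves the claim.

**Step 3: A finite family of scores.** Let $r<R(\varepsilon)$. Every $f\in\mathcal C_0$ has either $\Delta(f)>\varepsilon$ or $I_j(f)>r$ for some $j$. By (4), (5) and compactness, there are $\gamma>0$ and finitely many pairs $(\varphi_a,b_a)$ such that the weakly open sets
$$U_a=\{f:\langle f,\varphi_a\rangle>b_a+2\gamma\}$$
cover $\mathcal C_0$. Each pair is either a score from (4) with $b_a=\varepsilon$, or a score from (5) with $b_a=r$.

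The compact sets $\mathcal C_\delta\setminus\bigcup_aU_a$ decrease to the empty set as $\delta\downarrow0$. Hence the $U_a$ cover $\mathcal C_\delta$ for some $0<\delta\le\gamma$. By Step 2, with probability tending to one,
$$\sum_t\varphi_a(\omega_t,Y_t)>(b_a+\gamma)T\quad\text{for some }a.\tag{7}$$

**Step 4: Final derivation.** Under $\mathbb P^*$, the pairs $(\theta_t,Y_t)$ are i.i.d. For a score from (4), Markov's inequality bounds the $\mathbb P^*$-probability of its event in (7) by $e^{-(\varepsilon+\gamma)T}$. For an ensemble of distortion at most $\varepsilon$, these events have vanishing probability. So, with probability tending to one, (7) holds for a score from (5).

Let detector $j$ flag when one of its scores satisfies (7). For a fixed text and fixed model states, the keys at the $T$ prefixes are independent, so $\mathbb E_K\exp(\sum_t\varphi_a)=1$. With $m$ scores in total, the level is at most $me^{-(r+\gamma)T}\le e^{-rT}$ for large $T$. For smaller $T$, the detector never flags. This proves part (a). ∎

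### A.2 The Cascade Attack

Let $r>R(\varepsilon)$. The hypothesis on $\bar p$ gives $\mathcal H(\bar p)>0$, while $\Delta(\bar p)=0$ and $I_j(\bar p)\le\log|\mathcal V|$. Mixing a minimiser of (1) with a little of $\bar p$ yields a weight $f$ with
$$\mathcal H(f)>0,\qquad\Delta(f)\le\varepsilon,\qquad\max_jI_j(f)<r.$$

**Step 1: Uniform integrability.** Put
$$G(y)=\prod_{t\le|y|}f_{y_t}(Z(y_{<t})),\qquad W_n=\sum_{y\in\mathcal V^n}G(y).$$
Independence gives $\mathbb EW_n=1$. Consider the probability measure $\mathbb Q_n=G(y)\,\mathbb P(d\omega)$ on the tree and a path $Y$ of length $n$. Under it, the pairs $(\omega_t,Y_t)$ are i.i.d. with law $f_v\,\mathbb P(d\omega)$. Contexts off the path remain independent with their original law.

Group the texts by the position at which they leave the path. Each subtree off the path has expected total weight one, so
$$\mathbb E_{\mathbb Q_n}[W_n\mid(\omega_t,Y_t)_{t\le n}]\le U:=\sum_{t\ge1}G(Y_{<t})\,m_t,\qquad m_t=\sum_vf_v(Z_t),$$
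where the i.i.d. path is extended indefinitely.

The strong law gives $t^{-1}\log G(Y_{<t})\to-\mathcal H(f)<0$. The mean of $\log^+m_t$ along the path is $\mathbb E[(\sum_vf_v)\log^+\sum_vf_v]$, which is finite because $\mathcal H(f)$ is. Hence $\log^+m_t=o(t)$ and $U<\infty$ almost surely. Conditional Markov now gives
$$\sup_n\mathbb E[W_n\mathbf 1\{W_n>k\}]=\sup_n\mathbb Q_n(W_n>k)\le\mathbb E\min(1,U/k)\xrightarrow[k\to\infty]{}0.\tag{8}$$

**Step 2: Normalising one block.** For a block of length $B$, let $L=\lfloor\sqrt B\rfloor$. Define $F(y)$ like $G(y)$, but use $\bar p$ at the first $L$ positions and $f$ afterwards. Then
$$W:=\sum_{y\in\mathcal V^B}F(y)=\sum_{x\in\mathcal V^L}F(x)\,W_{B-L}^{(x)}.$$
The $W_{B-L}^{(x)}$ are independent copies of $W_{B-L}$ and are independent of the coefficients $F(x)$. Moreover,
$$\sum_xF(x)=1,\qquad\mathbb E\sum_xF(x)^2=\chi^L,\qquad\chi:=\mathbb E\sum_v\bar p_v^2<1.$$
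Split each copy at height $k$. Using the variance of the bounded parts and the mean of the remainders gives
$$\mathbb E|W-1|\le k\chi^{L/2}+2\sup_n\mathbb E[W_n\mathbf 1\{W_n>k\}].$$
By (8), $\mathbb E|W-1|\to0$ as $B\to\infty$.

**Step 3: The ensemble.** Let $\bar F(y)$ be the probability of the block under averaging. Sample the block from
$$Q(y)=\frac{F(y)}{\max(W,1)}+(1-W)_+\bar F(y).$$
This is a probability distribution determined by the observations, and
$$Q\le F+\bar F,\qquad\sum_y|Q(y)-F(y)|=|W-1|.\tag{9}$$
Repeat from the new prefix, with $B=B_T$. Each block queries at most $|\mathcal V|^B$ contexts. Successive blocks, together with the subtrees they use, are i.i.d. We may assume that $B$ divides $T$, since otherwise we generate $T+o(T)$ tokens and discard the excess.

Write $\mathbb E_Q$, $\mathbb E_F$ and $\mathbb E_{\bar F}$ for expectations under the corresponding joint laws of a subtree and its block. Conditional expectations below are given the indicated variable at all contexts. For a fixed text, they factor over blocks. For $F$ and $\bar F$, they also factor over positions.

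**Step 4: Distortion.** The consensus probability of a block is $\bar F^\theta$. Put
$$\Lambda=\frac{F^\theta(Y)}{\bar F^\theta(Y)},\qquad J=\frac1B\log(1+\Lambda).$$
By (9), $B^{-1}\log(Q^\theta(Y)/\bar F^\theta(Y))\le J$.

Under $F$, the $L^1$ law of large numbers gives $B^{-1}\log\Lambda\to\Delta(f)$. Thus $\mathbb E_F(J-\varepsilon)_+\to0$. Jensen's inequality gives $\mathbb E_{\bar F}J\le(\log2)/B$. Since $Q\le F+\bar F$, it follows that $\mathbb E_Q(J-\varepsilon)_+\to0$.

Sum over blocks and apply Markov's inequality. For each $\gamma>0$, the density of the model states and text relative to $\mathbb P^*$ is at most $e^{(\varepsilon+\gamma/2)T}$ with probability tending to one. An event of $\mathbb P^*$-probability at most $e^{-(\varepsilon+\gamma)T}$ therefore has probability at most $o(1)+e^{-\gamma T/2}$. The distortion is at most $\varepsilon$.

**Step 5: Leakage.** Fix a detector, drop the index $j$, and write $I=I(f)$. Define
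$$\rho(y)=\tfrac12\bigl(F^M(y)+|\mathcal V|^{-B}\bigr),\qquad J'=\frac1B\log\frac{Q^D(Y)}{\rho(Y)}.$$
Then $\rho$ does not depend on the keys, $\mathbb E\sum_y\rho(y)=1$, and $J'\le\log(2|\mathcal V|)$.

For $\gamma>0$, the event $E=\{J'>I+2\gamma\}$ is determined by $D$ and the block. By its definition,
$$\mathbb E\sum_yF^M(y)\mathbf 1_E\le2e^{-B(I+2\gamma)}.$$
Under $F$, the law of large numbers gives $B^{-1}\log(F^D(Y)/F^M(Y))\to I$. Consequently,
$$\mathbb E_F\mathbf 1_E\le\mathbb E_F\mathbf 1\{F^D(Y)>e^{B(I+\gamma)}F^M(Y)\}+2e^{-B\gamma}\to0.$$
By (9) and Step 2, $\mathbb E_Q\mathbf 1_E\to0$ as well. Since $J'$ is bounded above, $\mathbb E_Q(J'-I)_+\to0$.

Choose $r'\in(I,r)$, and let $Q_T$ and $\rho_T$ be the products of $Q$ and $\rho$ over blocks. By Markov's inequality, $Q_T^D(Y)\le e^{r'T}\rho_T(Y)$ with probability tending to one. A detector $\phi$ of level $e^{-rT}$ thus has power
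$$\mathbb E\sum_yQ_T^D(y)\phi(y)\le o(1)+e^{r'T}\,\mathbb E\sum_y\rho_T(y)\,\mathbb E_K\phi(y)\le o(1)+e^{-(r-r')T}.$$
This proves part (b). ∎

## B Proof of the Saddle-Point Theorem

**Step 1: Averaging against any watermark.** Given $(\theta,K)$, draw independent $X_i\sim p_i$. Given $\theta$ alone, they are independent with laws $q_i$, so they have the law used to define $C_N$ and $A_N$. Since $\bar p=\mathbb E[\hat p\mid\theta,K]$, concavity of entropy gives
$$I_{\rm pool}(\bar p)=\mathbb E[H(p^*)-H(\bar p)]\le C_N.$$
By strict concavity, equality holds exactly when $\hat p=\bar p$ almost surely. The conditional variance of $\hat p_v$ is $N^{-2}\sum_ip_i(v)(1-p_i(v))$. Equality therefore means that every $p_i$ is a point mass.

Also, $\bar p^{(\theta,K_i)}=p^*+(p_i-q_i)/N$ is the conditional mean of $p^*+(\delta_{X_i}-q_i)/N$. Convexity of relative entropy gives $\max_iI_i(\bar p)\le A_N$, with equality for deterministic samplers. This proves (a).

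**Step 2: Distinct models.** Suppose the samplers are deterministic, so that $Z$ is equivalent to $(S,X_1,\dots,X_N)$ and $\bar p=\hat p$. If $f\in\mathcal F_0$, then $f^\theta=p^*$. For each $v$, almost surely,
$$\sum_{x\in\mathcal V^N}\bigl(f_v(S,x)-\hat p_v(x)\bigr)\prod_iq_i(x_i)=0.$$
For almost every $S$, this polynomial vanishes on a set of positive measure in the product of simplices, and hence on the whole product. Evaluating at its vertices gives $f=\hat p$. Thus $\mathcal F_0=\{\bar p\}$.

**Step 3: A common model.** Average $f\in\mathcal F_0$ over permutations of $X_1,\dots,X_N$ to obtain $\tilde f$. These tokens are exchangeable given $\theta$, and $f^{(\theta,K_i)}=f^{(\theta,X_i)}$. By convexity, $\tilde f\in\mathcal F_0$, and neither its pooled leakage nor its maximum separate leakage exceeds that of $f$.

The weight $\tilde f$ depends only on $S$ and the count vector $n$. Unbiasedness says
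$$\sum_{|n|=N}\binom Nn\Bigl(\tilde f_v(S,n)-\frac{n_v}N\Bigr)\prod_u(p_u^*)^{n_u}=0.$$
For almost every $S$, the density assumption forces this polynomial to vanish on the simplex. By homogeneity it vanishes on the positive orthant, so all its coefficients are zero. Hence $\tilde f=\bar p$. Together with Steps 1 and 2, this proves (b).

**Step 4: Key-only detection.** When all providers use Gumbel-max, the pairs $(K_i,X_i)$ are exchangeable in the common-model case. The symmetrisation of Step 3 then applies to key-only detectors too. Step 2 applies to any collection of detectors, including a single provider's.

For positivity, recall that $X_i=\arg\max_v\{\log q_i(v)+K_i(v)\}$, with independent Gumbel variables $K_i(v)$. The conditional probability $\Pr(X_i=v\mid K_i)$ tends to one as $K_i(v)-\max_{u\ne v}K_i(u)\to\infty$. Its mean is $\mathbb Eq_i(v)<1$. Thus $\bar p^{K_i}$ is not almost surely constant, and its leakage is positive. This proves (c).

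**Step 5: Large ensembles.** Fix a strictly positive value $p$ of $p^*$. Its contribution to $C_N$ is $\mathbb E\,\mathrm{KL}(\hat p\|p)$. By the multinomial central limit theorem, $2N\,\mathrm{KL}(\hat p\|p)$ converges in law to a chi-squared variable with $|\mathcal V|-1$ degrees of freedom. It is dominated by $2N\sum_v(\hat p_v-p_v)^2/p_v$, which is bounded in $L^2$ and has mean $2(|\mathcal V|-1)$. The means therefore converge, with a bound uniform in $p$.

The contribution of $p$ to $A_N$ is
$$\sum_vp_v\,\mathrm{kl}\Bigl(p_v+\frac{1-p_v}N\,\Big\|\,p_v\Bigr).$$
Its $v$-th term is at most $(1-p_v)/N^2$ and is asymptotic to half of that. Dominated convergence over $p$ proves both statements in (d). ∎

## C Extension to Finite Texts and Arbitrary Base Models

We prove Theorem 2.8. Fix a context and a token $y$. Write $u=p_y^*$, $z=\xi(x,y)$ and $n=\#\{i:X_i=y\}$, and let $s_i$ be the corresponding summand of $\Psi_i$. The functions $w$, $w'$ and $\kappa$ are evaluated at $u$. Their definitions give, almost everywhere,
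$$0\le w\le w_0,\qquad Nuw\le Nu\kappa\le2,\qquad|uw'|\le\frac\kappa{1+\kappa}\le w.\tag{10}$$

**Step 1: Splitting the score.** We have $\sum_is_i=\zeta+h$, where
$$\zeta=w\cdot(n-Nu)-\frac{wz}\sigma+u(1-u)w',$$
$$h=\frac{wz}\sigma-u(1-u)w'-N\bigl[\log(1+u\kappa)-uw\bigr].$$
The term $h$ does not involve the keys. By concavity and (10),
$$0\le\log(1+u\kappa)-uw\le u(\kappa-w)\le u\kappa w.$$
Hence $|h|\le w_0(3+|z|/\sigma)$.

**Step 2: No ensemble can bias $\zeta$.** Condition on $X=(X_1,\dots,X_N)$ and on the other Gaussian coordinates. The density of $z$ is proportional to $e^{-U(z)}$, where
$$U'=z-\sigma(n-Nu),\qquad U''=1+\sigma^2Nu(1-u).$$
For the bounded Lipschitz function $G(z)=w(u(z))$, we have $\sigma\zeta=G'-GU'$. Integration by parts gives
$$\mathbb E(G'-GU')=0,\qquad\mathbb E(G'-GU')^2=\mathbb E\bigl[(G')^2+G^2U''\bigr].$$
With (10), this yields
$$\mathbb E[\zeta\mid X]=0,\qquad\mathbb E[\zeta^2\mid X]\le2w_0+w_0^2(1+\sigma^{-2}).$$

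Now condition on the tokens at all contexts and on the ensemble's randomness. The text is fixed, and the variables $\zeta_t$ along it are independent. By Chebyshev's inequality, with probability at least $1-\delta$,
$$\sum_t\zeta_t\ge-\sqrt{T[2w_0+w_0^2(1+\sigma^{-2})]/\delta}.\tag{11}$$

**Step 3: The mean of $h$ under the consensus.** Since $\mathbb E[\hat p\mid\xi]=p^*$ and $\hat p$ is a function of $X$, Step 2 gives
$$\mathbb E\sum_yp_y^*h(y)=\mathbb E\sum_y\hat p_yh(y)=\mathbb E\sum_y\hat p_y\sum_is_i(y)=N\,\mathbb E\sum_yg(p_y^*),$$
where
$$g(u)=u\Bigl[\Bigl(u+\frac{1-u}N\Bigr)w-\log\bigl(1+u(e^w-1)\bigr)\Bigr].$$
As a function of $w$, the bracket is concave and vanishes at zero. Its maximum is $\mathrm{kl}(u+(1-u)/N\,\|\,u)$, attained at $w=\log(1+1/((N-1)u))$. Our $w(u)$ equals this maximiser for $u\ge\tau$, and lies between zero and it for $u<\tau$. Therefore
$$\mathbb E\sum_yp_y^*h(y)\ge Na_\tau(x).$$

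**Step 4: Concentration under the consensus.** If $y\sim p^*$, a Gaussian change of variables gives, for every real $\lambda$,
$$\mathbb Ee^{\lambda\xi(x,y)}=e^{\lambda^2/2}\sum_v\mathbb E\,p_v^*(\xi+\lambda e_v)\le e^{\lambda^2/2+\sigma|\lambda|}.$$
Thus $\Pr(|z|>\sigma+t)\le2e^{-t^2/2}$. By Step 1, the centred variable $h$ is sub-Gaussian with parameter $O(w_0(1+\sigma^{-1}))$.

Under $\mathbb P^*$, each new context has fresh Gaussian coordinates. This bound and Step 3 therefore hold conditionally on the past. Iterating the conditional moment generating functions and applying Chernoff's bound shows that, for an absolute constant $c$, the event
$$\mathcal E=\Bigl\{\sum_th_t<N\sum_ta_\tau(Y_{<t})-cw_0(1+\sigma^{-1})\sqrt{Td}\Bigr\}$$
has $\mathbb P^*(\mathcal E)\le e^{-d}$. It depends only on the model and the text. Outside $\mathcal E$, adding (11) gives (3). ∎
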